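# EXACT MINIMAX RISK OF LIPSCHITZ REGRESSION FOR POISSON COPROCESS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X$ be a Poisson point process on $[0,1]^d$ with $N$ points and unknown intensity $\varphi$. We estimate a regression function with covariate $X$ from $n$ independent observations, assuming only that it is Lipschitz with respect to moving and adding points. No condition is put on its chaos expansion. We prove that the minimax quadratic risk is asymptotically equivalent to
$$\frac{\mathrm e}{2\pi d}\,\exp\Big(-\frac2d\,\frac{\int\varphi\ln\varphi}{\int\varphi}\Big)\;\mathbb E\,n^{-2/(2+dN)},$$
and we construct an estimator that attains this risk, constant included, without knowing $\varphi$. An exact equivalent still holds when the mean number of points $\lambda$ grows with $n$, provided $\lambda=o(\ln n)$. When $\lambda$ is of order $\ln n$ or larger, the minimax risk has order $\lambda(\ln n)^{-1-2/d}$. The minimax rate is thus determined for every $\lambda\ge1$.

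## 1. INTRODUCTION

### 1.1. Regression with an infinite-dimensional covariate

A Lipschitz function of $D$ real variables can be estimated with quadratic risk of order $n^{-2/(2+D)}$. Over Sobolev ellipsoids, Pinsker [16] found an asymptotic equivalent of the minimax risk. Ingster and Suslina [9] studied such equivalents for Hilbert balls in white noise when $D$ grows.

For Lipschitz functions of an infinite-dimensional covariate, the results we know of give only the order of the risk, or of its logarithm. Biau, Cérou and Guyader [3], Mas [12] and Meister [14] rely on covering numbers or small ball probabilities. More recently, orthogonal expansions were used by Bizeul and Klartag [4] for log-concave designs in high dimension, and by Adcock, Griebel and Maier [1] for Gaussian designs. Liu [11] obtained the minimax order $(\ln n)^{-1-\tau}$ for known designs with independent Gaussian or uniform coordinates of variances $j^{-\tau}$, $\tau>1$.

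### 1.2. Minimax regression with a Poisson covariate

Let $\mathbb X=[0,1]^d$, and let $\mathcal S$ be the set of finite sums of Dirac masses on $\mathbb X$, including the empty sum $0$. Consider a Poisson point process $X$ on $\mathbb X$, a real response $Y$ and the regression function $r(s)=\mathbb E(Y\mid X=s)$. An estimator $\tilde r$, built from independent copies $(X_i,Y_i)_{i\le n}$ of $(X,Y)$, has risk
$$R_n(\tilde r,r)=\mathbb E\|\tilde r-r\|^2_{\mathbb L^2(\mathbb P_X)}.$$

Cadre and Truquet [7] estimated $r$ through its Wiener–Itô chaos expansion. Under conditions on the kernels of this expansion, they showed that the logarithm of the risk of their estimator has order $-\sqrt{\ln n\ln\ln n}$. Cadre, Klutchnikoff and Massiot [6] took up the minimax problem. For a sum of $\delta$ chaos with Lipschitz kernels and a parametric intensity, they obtained the rate $n^{-2/(2+d\delta)}$ up to a logarithmic factor. Bertin and Klutchnikoff [2] developed the analogous theory for a Brownian covariate.

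A finite expansion is a strong requirement. As observed in [6, Rem. 2.1], it essentially forces $r$ to be unbounded. Moreover, the kernels depend on the unknown intensity. This leaves a basic question open: what is the minimax risk when $r$ is simply a Lipschitz function of the point pattern?

### 1.3. Contribution and method

We answer this question with the exact constant. For a fixed intensity, the answer is the rate of [6] with the number of chaos $\delta$ replaced by the random number of points $N$, averaged over $N$, and multiplied by an explicit function of the entropy of the intensity. We also let the intensity grow with $n$, and find a change of regime when a pattern contains about $\ln n$ points.

The upper bounds use truncated least squares, as analysed by Mourtada, Vaškevičius and Zhivotovskiy [15], on spaces of $U$-statistics that do not depend on the intensity. The approximation step is a tensorization argument, as in [1, 4, 11]. Symmetry in $k$ points multiplies the effective sample size by $k!$, an effect studied in fixed dimension by Tahmasebi and Jegelka [19].

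The main step is the sharp lower bound. Its prior is a Gaussian field whose covariance is a normalized permanent, made Lipschitz by McShane's formula [13]. Liu [11] also turns a Gaussian prior into a Lipschitz one, at the price of a constant factor. Here we show that asymptotically nothing is lost, and that the spectrum of the field matches the dimension count of the upper bound.

### 1.4. Organization of the paper

The model is described in Section 2. Section 3 gives the exact minimax risk for intensities of order $o(\ln n)$, and Section 4 treats larger intensities. The proofs occupy Sections 5 to 7.

## 2. MODEL

Fix $\gamma\geq0$ and $M>0$, and denote by $|\cdot|$ the Euclidean norm. The intensity of $X$ is $\varphi=\lambda p$, where $\lambda\ge1$ and $p$ is a probability density on $\mathbb X$ such that
$$|\ln p(x)-\ln p(y)|\le\gamma|x-y|.\tag{2.1}$$
Let $\mathcal D$ be the set of these densities. With $\bar p=\mathrm e^{\gamma\sqrt d}$, each of them satisfies $1/\bar p\le p\le\bar p$ and $\sup p/\inf p\le\bar p$. We write
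$$N=X(\mathbb X),\qquad P_k=\mathbb P(N=k)=\mathrm e^{-\lambda}\frac{\lambda^k}{k!},\qquad H(p)=-\int_{\mathbb X}p\ln p .$$

The regression function satisfies, for all $s\in\mathcal S$ and $x\in\mathbb X$,
$$|r(0)|\le1,\qquad|r(s+\delta_x)-r(s)|\le1,\tag{2.2}$$
and, for all $k\ge1$ and $x,y\in\mathbb X^k$,
$$\Big|r\Big(\sum_{i\le k}\delta_{x_i}\Big)-r\Big(\sum_{i\le k}\delta_{y_i}\Big)\Big|\le\sqrt k\,|x-y|.\tag{2.3}$$
On patterns with $k$ points, we identify $r$ with a symmetric function on $\mathbb X^k$. Finally, the noise satisfies
$$\mathbb E\big[(Y-r(X))^4\mid X\big]\le M^2.\tag{2.4}$$

Let $\mathcal P(\lambda,p)$ be the set of laws of $(X,Y)$ for which $X$ has intensity $\lambda p$ and (2.2)–(2.4) hold. The minimax risk is
$$R_n^*(\lambda,p)=\inf_{\tilde r}\sup_{\mathbb P\in\mathcal P(\lambda,p)}R_n(\tilde r,r).$$
The estimators in this infimum may use $\lambda$ and $p$. Those that we construct do not.

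**Remark 2.1** (On the Lipschitz condition).

(1) Condition (2.3) says that $r/k$ is 1-Lipschitz for the quadratic Wasserstein distance between empirical measures of $k$ points. By the Cauchy–Schwarz Inequality, it holds as soon as moving one point by a distance $t$ changes $r$ by at most $t$.

(2) The model contains the statistics $\int f\,\mathrm ds$ with $f$ 1-Lipschitz and $|f|\le1$. Up to centering and scaling, this is the case $\delta=1$ of [6]. It also contains suprema of such statistics, their logistic transforms, and the length of the shortest tour through the points divided by $2\sqrt d$. For $\delta\ge2$, neither our class nor that of [6] contains the other.

Throughout, $L=\ln n$. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $d$, $\gamma$ and $M$.

## 3. EXACT MINIMAX RISK FOR $\lambda=o(\ln n)$

### 3.1. Stratified estimator

For functions $f_1,\dots,f_l$ on $\mathbb X$ and $s=\sum_i\delta_{x_i}$, set
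$$U[f_1,\dots,f_l](s)=\sum_{i_1,\dots,i_l\text{ distinct}}f_1(x_{i_1})\cdots f_l(x_{i_l}),$$
with $U[\emptyset]=1$. Let $e_0,e_1,\dots$ be the cosine basis of $\mathbb X$, that is, the Neumann eigenfunctions of $-\Delta$. Their eigenvalues $0=\omega_0<\omega_1\le\cdots$ are the numbers $\pi^2|\mathbf j|^2$, $\mathbf j\in\{0,1,\dots\}^d$. Comparison with an integral gives
$$\sum_j\mathrm e^{-t\omega_j}\le\big(1+(4\pi t)^{-1/2}\big)^d,\qquad t>0.\tag{3.1}$$
For a cube $Q$ of side $1/m$, let $e_{Q,j}$ be $e_j$ rescaled to $Q$ and extended by zero. Its eigenvalue is $m^2\omega_j$.

Write $[z]_B=\max(-B,\min(z,B))$. Given $\nu\ge1$ functions on $\mathcal S$, the *least squares estimator truncated at $B$* is $[\hat g]_B$, where $\hat g$ is the least squares linear combination of these functions with coefficient vector of minimal norm. Suppose that it is computed from $l$ i.i.d. observations with $\mathbb E(Y^2\mid X)\le B^2$. Then, whatever the law of $X$, Theorem 1 of [15] states that
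$$\mathbb E\big\|[\hat g]_B-r\big\|^2_{\mathbb L^2(\mathbb P_X)}\le\inf_g\|g-r\|^2_{\mathbb L^2(\mathbb P_X)}+\frac{8B^2\nu}{l+1},\tag{3.2}$$
where $g$ ranges over the span of the $\nu$ functions. For $l=0$ we take $\hat g=0$, and (3.2) is trivial.

For patterns with $k$ points, partition $\mathbb X$ into cubes of side $1/m_k$, where $m_k=\max(1,\lfloor k^{1/d}\rfloor)$. The *stratum* of such a pattern is the vector $\kappa=(\kappa_Q)_Q$ of its counts in these cubes. For an integer $\Omega\ge1$, consider the functions
$$U[e_{Q_1,j_1},\dots,e_{Q_k,j_k}],\qquad m_k^2\sum_{i\le k}\omega_{j_i}\le\Omega,\tag{3.3}$$
where each cube $Q$ occurs $\kappa_Q$ times. Let $\nu_\kappa(\Omega)$ be the number of unordered lists $(Q_i,j_i)_{i\le k}$ in (3.3).

Set $B_k^2=(1+k)^2+M$, which bounds $\mathbb E(Y^2\mid X)$ on $\{N=k\}$. Let $n_\kappa$ be the number of observations in stratum $\kappa$, and let $\hat\Omega_\kappa$ be the smallest minimizer of
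$$\frac k\Omega+\frac{8B_k^2\,\nu_\kappa(\Omega)}{n_\kappa+1}.\tag{3.4}$$
On stratum $\kappa$, we define $\hat r$ as the least squares estimator truncated at $B_k$, computed from these $n_\kappa$ observations and the functions (3.3) with $\Omega=\hat\Omega_\kappa$. It depends on none of $\lambda$, $p$ and $\gamma$.

### 3.2. Results

Define
$$v_k=\big(n\,\mathrm e^{-\lambda}\lambda^k\big)^{-2/(2+dk)},\qquad V_n(\lambda)=\sum_{k\ge0}P_kv_k,\qquad\mathfrak c(p)=\frac{\mathrm e}{2\pi d}\,\mathrm e^{2H(p)/d}.$$
In the next two theorems, $\lambda$ and $p\in\mathcal D$ may depend on $n$.

**Theorem 3.1.** *If $1\le\lambda=o(\ln n)$, then*
$$\limsup_{n\to+\infty}\frac{1}{\mathfrak c(p)V_n(\lambda)}\sup_{\mathbb P\in\mathcal P(\lambda,p)}R_n(\hat r,r)\le1.$$

No estimator does better, even with the knowledge of the intensity.

**Theorem 3.2.** *If $1\le\lambda=o(\ln n)$, then*
$$\liminf_{n\to+\infty}\frac{R_n^*(\lambda,p)}{\mathfrak c(p)V_n(\lambda)}\ge1.$$
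*Consequently, $R_n^*(\lambda,p)\sim\mathfrak c(p)V_n(\lambda)$.*

**Corollary 3.3.** *For a fixed intensity $\varphi=\lambda p$,*
$$R_n^*(\lambda,p)\sim\frac{\mathrm e}{2\pi d}\exp\Big(-\frac2d\int_{\mathbb X}p\ln\varphi\Big)\,\mathbb E\,n^{-2/(2+dN)}.$$
*In particular, $\ln R_n^*(\lambda,p)\sim-2\sqrt{(\ln n)(\ln\ln n)/d}$.*

**Remark 3.4.** The constant $\mathfrak c(p)$ is $\mathrm e^2/d$ times the Shannon entropy power of $p$. For a given $\lambda$, the homogeneous process is therefore the hardest one. The noise level $M$ does not appear. At fixed intensity, the risk comes from rare patterns with about $2\sqrt{L/(d\ln L)}$ points. The relevant dimension thus tends to infinity, and this is what makes the constant computable for a Lipschitz class.

## 4. MINIMAX RATES FOR LARGE INTENSITIES

When $\lambda$ is large, most strata contain no observation, and we use the chaos expansion instead. For an integer $\Omega\ge0$, consider the functions
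$$U[e_{j_1},\dots,e_{j_l}],\qquad l\ge0,\quad j_1\le\dots\le j_l,\quad\sum_{i\le l}(1+\omega_{j_i})\le\Omega.\tag{4.1}$$
Let $\nu(\Omega)$ be their number, and let $\Omega_n$ be the largest integer with $\nu(\Omega_n)\le\sqrt n$. Set $T=n^{1/8}(1+X_2(\mathbb X))^{1/2}$. From the data $(X_i,[Y_i-Y_1]_T)_{3\le i\le n}$ and the functions (4.1) with $\Omega=\Omega_n$, compute the least squares estimator truncated at $T$. Adding $Y_1$ to it defines $\check r$.

**Theorem 4.1.**

(i) *For $n$ large enough, all $\lambda\ge1$ and all $p\in\mathcal D$,*
$$\sup_{\mathbb P\in\mathcal P(\lambda,p)}R_n(\check r,r)\le C\lambda(\ln n)^{-1-2/d}.$$

(ii) *For every $a>0$ there exists $c_a>0$ such that, for $n$ large enough, all $\lambda\ge a\ln n$ and all $p\in\mathcal D$,*
$$R_n^*(\lambda,p)\ge c_a\lambda(\ln n)^{-1-2/d}.$$

Together with Section 3, this covers all intensities.

**Corollary 4.2.** *For $n$ large enough, all $\lambda\ge1$ and all $p\in\mathcal D$, and up to factors depending only on $d$, $\gamma$ and $M$,*
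$$R_n^*(\lambda,p)\asymp\begin{cases}V_n(\lambda)&\text{if }\lambda\le\ln n,\\ \lambda(\ln n)^{-1-2/d}&\text{if }\lambda>\ln n.\end{cases}$$
*Moreover, $R_n^*(\lambda,p)\to0$ if and only if $\lambda=o\big((\ln n)^{1+2/d}\big)$.*

**Remark 4.3.** The exponent in Theorem 4.1 agrees formally with that of [11] for $\tau=2/d$. The theorem of [11] does not apply here: it requires a known law with independent continuous coordinates, and $\tau>1$. We do not identify the exact constant in the regime of Theorem 4.1(ii).

## 5. PROOF OF THEOREM 3.1

In Sections 5 and 6, we assume that $1\le\lambda=o(L)$. We write $V_n=V_n(\lambda)$, $H=H(p)$ and
$$\mathcal K_n=\{k\ge L^{1/4}:\ P_k\ge n^{-1/2}\}.$$
Limits as $n\to\infty$ that involve $k\in\mathcal K_n$ are uniform over $\mathcal K_n$. The definition of $v_k$ is equivalent to
$$v_k^{-dk/2}=k!\;nP_kv_k.\tag{5.1}$$

### 5.1. Technical results

**Lemma 5.1.** *We have*

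(i) $V_n\ge\exp(-C\sqrt L\ln L)$ *for $n$ large enough;*

(ii) $\max_{k\in\mathcal K_n}k\,v_k^{d/2}\to0$;

(iii) $\sum_{k:P_k<n^{-1/2}}(1+k)^2P_k^{1/3}=o(V_n)$ *and* $\sum_{k\notin\mathcal K_n}P_kv_k=o(V_n)$.

*Proof.* (i) Take $k=\lceil\max(\lambda,\sqrt L)\rceil$. If $\lambda\ge\sqrt L$, then $P_k\ge c/\sqrt\lambda$ by the Stirling Formula. Otherwise, $P_k\ge\mathrm e^{-\sqrt L}/k!$. In both cases $v_k\ge n^{-2/(dk)}\lambda^{-2/d}$, and (i) follows.

(ii) Since $P_k\le(\mathrm e\lambda/k)^k$ and $\lambda=o(L)$, we have $\max\mathcal K_n=o(L)$. For $k\in\mathcal K_n$,
$$v_k^{d/2}=(k!\,nP_k)^{-1/(k+2/d)}\le(k!\sqrt n)^{-1/(k+2)}\le\frac Ck\,\mathrm e^{-L/(2k+4)}.$$

(iii) Since $P_k\le\mathrm e^{-k}$ for $k\ge\mathrm e^2\lambda$, the first sum is at most
$$n^{-1/12}\sum_k(1+k)^2P_k^{1/6}\le C\lambda^3n^{-1/12},$$
which is $o(V_n)$ by (i). Next, $P_kv_k\le P_k^{1-2/(2+dk)}n^{-2/(2+dk)}$. This is at most $P_k^{1/3}$ if $k\ge1$, and at most $\exp(-cL^{3/4})$ if $k<L^{1/4}$. The second claim follows from the first one and (i). $\square$

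For a summable family $a=(a_j)$ of nonnegative numbers, let $\mathfrak h_k(a)=\sum_{j_1\le\dots\le j_k}a_{j_1}\cdots a_{j_k}$. The next bound serves for both Theorems 3.1 and 3.2.

**Lemma 5.2.** *We have $k!\,\mathfrak h_k(a)\le\big(\sum_ja_j+k\max_ja_j\big)^k$.*

*Proof.* Let $A=\sum_ja_j$ and $a_*=\max_ja_j$, and let $\mathrm{cyc}(\sigma)$ be the number of cycles of a permutation $\sigma$ of $\{1,\dots,k\}$. By the cycle index formula,
$$k!\,\mathfrak h_k(a)=\sum_\sigma\prod_{\text{cycles }\zeta\text{ of }\sigma}\sum_ja_j^{|\zeta|}\le\sum_\sigma A^{\mathrm{cyc}(\sigma)}a_*^{k-\mathrm{cyc}(\sigma)}=\prod_{i=0}^{k-1}(A+ia_*).\qquad\square$$

**Lemma 5.3.** *Let $Q$ be a cube of side $1/m$, and let $q$ be a positive measurable function on $Q$ with $\sup q/\inf q\le\theta$. Let $(u_j)$ be the orthonormal basis of $\mathbb L^2(q\,\mathrm dx)$ obtained from $(e_{Q,j})$ by the Gram–Schmidt process. Then, for every Lipschitz function $f$ on $Q$,*
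$$\sum_jm^2\omega_j\Big(\int_Qfu_jq\Big)^2\le\theta\int_Q|\nabla f|^2q.$$

*Proof.* Let $\mathrm d_j(q)$ be the squared distance in $\mathbb L^2(q\,\mathrm dx)$ from $f$ to the span of $e_{Q,0},\dots,e_{Q,j-1}$. Summing by parts, the left-hand side equals $\sum_{j\ge1}m^2(\omega_j-\omega_{j-1})\,\mathrm d_j(q)$. For $q\equiv1$, this is $\int_Q|\nabla f|^2$. In general $\mathrm d_j(q)\le(\sup q)\,\mathrm d_j(1)$, and $(\sup q)\int_Q|\nabla f|^2\le\theta\int_Q|\nabla f|^2q$. $\square$

The point of the next lemma is that the unknown density costs a single factor $\theta$, rather than $\theta^k$.

**Lemma 5.4.** *Let $\kappa$ be a stratum with $k$ points and probability $\mathbb P(\kappa)$, and set $\theta_k=\mathrm e^{\gamma\sqrt d/m_k}$. For every integer $\Omega\ge1$, the contribution of $\kappa$ to $R_n(\hat r,r)$ is at most*
$$\theta_k\Big(\mathbb P(\kappa)\frac k\Omega+\frac{8B_k^2\,\nu_\kappa(\Omega)}n\Big).$$

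*Proof.* List the cubes as $Q_1,\dots,Q_k$, with multiplicities $\kappa_Q$. Given its stratum, $X$ consists of $k$ independent points, the $i$th having a density proportional to $p$ on $Q_i$. Expand $r$ in the tensor product of the corresponding bases of Lemma 5.3, with coefficients $r_{j_1,\dots,j_k}$. Applying that lemma in each variable and then (2.3), we get
$$\sum_{j_1,\dots,j_k}r_{j_1,\dots,j_k}^2\;m_k^2\sum_i\omega_{j_i}\le\theta_k\,\mathbb E\big(|\nabla r|^2\mid\kappa\big)\le\theta_kk.$$
The partial sum over $m_k^2\sum_i\omega_{j_i}\le\Omega$ therefore has squared error at most $\theta_kk/\Omega$.

The Gram–Schmidt process is triangular, so this partial sum is a combination of products $\bigotimes_ie_{Q_i,j_i}$ obeying the same constraint. It is also invariant under the permutations of points lying in the same cube. Averaging over these permutations shows that it belongs to the span of (3.3).

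Now apply (3.2) conditionally on the strata of all the observations. The risk within $\kappa$ is at most $\theta_k$ times the minimum of (3.4). Since $n_\kappa$ is binomial, $\mathbb E(n_\kappa+1)^{-1}\le(n\mathbb P(\kappa))^{-1}$, and the lemma follows. $\square$

### 5.2. Proof of Theorem 3.1

*Negligible values of $k$.* On $\{N=k\}$ we have $|\hat r-r|\le2B_k$. By Lemma 5.1(iii), the values of $k$ with $P_k<n^{-1/2}$ contribute $o(V_n)$ to the risk.

For $k<L^{1/4}$, use Lemma 5.4 with $\Omega=\lfloor\exp(L^{3/4}/(2d))\rfloor$. There are at most $(m_k+\sqrt\Omega)^d\le\Omega^d$ pairs $(Q,j)$ with $m_k^2\omega_j\le\Omega$. Hence the sum of $\nu_\kappa(\Omega)$ over the strata with $k$ points is at most $\Omega^{dk}\le\sqrt n$. These values of $k$ contribute at most $CL(\Omega^{-1}+n^{-1/2})=o(V_n)$.

*Counting.* Let $k\in\mathcal K_n$ and $m=m_k$. Take weights $q_Q\in(0,\bar p]$ with $\sum_Qq_Q=m^d$, and a number $w>0$ with $w=O(v_k)$. Set $\beta=dw/2$. Apply Lemma 5.2 to the family $(q_Q\mathrm e^{-\beta m^2\omega_j})_{Q,j}$ and use (3.1). Summing over the strata with $k$ points, we obtain
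$$\sum_\kappa\nu_\kappa(\lfloor k/w\rfloor)\prod_Qq_Q^{\kappa_Q}\le\frac{\mathrm e^{\beta k/w}}{k!}\Big[\big(m+(4\pi\beta)^{-1/2}\big)^d+k\bar p\Big]^k=\frac{\mathrm e^{o(k)}}{k!}\Big(\frac{\mathrm e}{2\pi dw}\Big)^{dk/2}.\tag{5.2}$$
The last equality holds because $m^d\le k$ and $kw^{d/2}\to0$, by Lemma 5.1(ii).

*Typical strata.* Fix $\varepsilon>0$ and take $q_Q=m^d\int_Qp$. Call $\kappa$ typical if $\prod_Qq_Q^{\kappa_Q}\ge\mathrm e^{-k(H+\varepsilon)}$. Given $N=k$, the logarithm of this product is a sum of $k$ i.i.d. variables. They are bounded by $\ln\bar p$ in absolute value, and their mean is at least $-H-\gamma\sqrt d/m$. By the Chebyshev Inequality, $\kappa$ is typical with conditional probability $1-o(1)$.

With $w=\mathfrak c(p)v_k\mathrm e^{6\varepsilon/d}$, relations (5.1) and (5.2) give, for $n$ large enough,
$$\sum_{\kappa\text{ typical}}\nu_\kappa(\lfloor k/w\rfloor)\le\mathrm e^{-2\varepsilon k+o(k)}\,\frac{v_k^{-dk/2}}{k!}\le\mathrm e^{-\varepsilon k}\,nP_kv_k.$$

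*Other strata.* Use (5.2) with $q_Q\equiv1$ and $w'=\frac{\mathrm e}{2\pi d}v_k\mathrm e^{6\varepsilon/d}$. In the same way, $\sum_\kappa\nu_\kappa(\lfloor k/w'\rfloor)\le\mathrm e^{-\varepsilon k}nP_kv_k$.

*Conclusion.* Apply Lemma 5.4 with $\Omega=\lfloor k/w\rfloor$ on typical strata and $\Omega=\lfloor k/w'\rfloor$ on the others. Since $\theta_k\to1$, the event $\{N=k\}$ contributes at most
$$(1+o(1))P_k\big(w+o(w')+16B_k^2\mathrm e^{-\varepsilon k}v_k\big)=(1+o(1))\,\mathrm e^{6\varepsilon/d}\,\mathfrak c(p)P_kv_k.$$
Here we used that $\mathfrak c(p)$ is bounded away from $0$ and $\infty$ on $\mathcal D$. All bounds are uniform over $\mathcal P(\lambda,p)$. Summing over $k\in\mathcal K_n$ and letting $\varepsilon\to0$ proves the theorem. $\square$

## 6. PROOF OF THEOREM 3.2

### 6.1. Technical results

Let $k\ge1$ and $D=dk$. Permutations $\sigma$ of $\{1,\dots,k\}$ act orthogonally on $\mathbb R^D=(\mathbb R^d)^k$. Let $G_0$ be a continuous centered Gaussian field on $\mathbb R^D$ with covariance $\mathrm e^{-|x-y|^2/2}$, and define
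$$\Lambda(x,y)=\sum_\sigma\mathrm e^{-|x-\sigma y|^2/2},\qquad G(x)=\frac{\sum_\sigma G_0(\sigma x)}{\sqrt{k!\,\Lambda(x,x)}}.$$
The field $G$ is invariant under permutations. Its covariance is $\Lambda(x,y)/\sqrt{\Lambda(x,x)\Lambda(y,y)}$, so it has unit variance. Note that $\Lambda(x,x)\ge1$. For a fixed $K>0$, set
$$F(x)=\inf_{y\in\mathbb R^D}\big\{[G(x+y)]_K+\sqrt D\,|y|\big\}.$$
Every realization of $F$ is invariant under permutations, $\sqrt D$-Lipschitz, and bounded by $K$ in absolute value.

The first lemma shows that $F$ is close to $[G]_K$ at the patterns with few close pairs of points. These pairs are measured by
$$\Xi(x)=\sum_{i\ne j}\mathrm e^{-|x_i-x_j|^2/4}.$$

**Lemma 6.1.** *Let $k\to\infty$, and let $x\in(\mathbb R^d)^k$ vary with $k$ in such a way that $\Xi(x)=o(k)$. Then $\mathbb E\big(F(x)-[G(x)]_K\big)^2\to0$.*

*Proof.* Set $\rho=2K/\sqrt D$. Only the vectors $|y|\le\rho$ matter in the infimum, so that
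$$0\le[G(x)]_K-F(x)\le\sup_{|y|\le\rho}\big\{|G(x+y)-G(x)|-\sqrt D|y|\big\}.\tag{6.1}$$
The middle term is at most $2K$. It is thus enough to show that the right-hand side tends to $0$ in probability.

*Step 1: a law on permutations.* Let $\xi_\sigma=\sigma x-x$, and denote by $\langle\cdot\rangle$ the average over $\sigma$ with weights $\mathrm e^{-|\xi_\sigma|^2/2}/\Lambda(x,x)$. Since $|\xi_{\sigma^{-1}}|=|\xi_\sigma|$, these weights are invariant under inversion. We have
$$\big\langle\mathrm e^{|\xi_\sigma|^2/4}\big\rangle\le\sum_\sigma\mathrm e^{-|\xi_\sigma|^2/4}\le\prod_i\sum_j\mathrm e^{-|x_i-x_j|^2/4}\le\mathrm e^{\Xi(x)}.$$
By the Jensen Inequality, $\langle\mathrm e^{|\xi_\sigma|^2/D}\rangle\le\mathrm e^{4\Xi(x)/D}\to1$. In particular, $|\xi_\sigma|/\sqrt D\to0$ in probability under $\langle\cdot\rangle$.

Let $W_\sigma=\exp(2\rho|\xi_\sigma|+\rho^2)$. The same exponential bound shows that $W_\sigma(1+|\xi_\sigma|^2/D)$ is uniformly integrable. Hence
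$$\langle W_\sigma\rangle\to1,\qquad\langle W_\sigma^{-1}\rangle\to1,\qquad\big\langle W_\sigma|\xi_\sigma|^2\big\rangle=o(D).\tag{6.2}$$

*Step 2: local covariance.* Define
$$\Gamma(y)=\mathrm e^{|y|^2/2}\Big(\frac{\Lambda(x+y,x+y)}{\Lambda(x,x)}\Big)^{1/2}G(x+y).$$
Expand the squares in $\Lambda(x+y,x+z)$, using $-\xi_\sigma\cdot\sigma z=\xi_{\sigma^{-1}}\cdot z$. This shows that $\Gamma$ has covariance
$$\mathcal C(y,z)=\big\langle\exp(\xi_\sigma\cdot y+\xi_{\sigma^{-1}}\cdot z+y\cdot\sigma z)\big\rangle.$$
For $z=y$ and $|y|\le\rho$, the exponential lies between $W_\sigma^{-1}$ and $W_\sigma$. By (6.2),
$$G(x+y)=\frac{\Gamma(y)}{\sqrt{\mathcal C(y,y)}},\qquad\sup_{|y|\le\rho}|\mathcal C(y,y)-1|\to0.\tag{6.3}$$

For $|y|\le\rho$, the derivative of $\Gamma$ at $y$ along a vector $a$ has variance
$$\Big\langle\Big(a\cdot\sigma a+\big(a\cdot(\xi_\sigma+\sigma y)\big)\big(a\cdot(\xi_{\sigma^{-1}}+\sigma^{-1}y)\big)\Big)\,\mathrm e^{(\xi_\sigma+\xi_{\sigma^{-1}})\cdot y+y\cdot\sigma y}\Big\rangle.$$
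The factor before the exponential is at most $(1+2\rho^2)|a|^2+(a\cdot\xi_\sigma)^2+(a\cdot\xi_{\sigma^{-1}})^2$ in absolute value. The variance is therefore bounded by the quadratic form
$$\mathsf q(a)=\Big\langle W_\sigma\big((1+2\rho^2)|a|^2+2(a\cdot\xi_\sigma)^2\big)\Big\rangle.$$
By (6.2), $\operatorname{tr}\mathsf q=(1+o(1))D$ and $\|\mathsf q\|_{\mathrm{op}}=o(D)$. Integrating along segments, we get
$$\mathbb E\big(\Gamma(y)-\Gamma(z)\big)^2\le\mathsf q(y-z),\qquad|y|,|z|\le\rho.$$

*Step 3: comparison with a linear field.* We use two standard facts on continuous centered Gaussian processes over a compact set (see [5]). A process with smaller increment variances has a smaller expected supremum (Sudakov–Fernique). The variance of the supremum is at most the largest variance of the process.

Fix $t\in[0,2K]$ and let
$$Z_\pm(t)=\sup_{|y|\le t/\sqrt D}\pm\big(\Gamma(y)-\Gamma(0)\big).$$
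Compare with $y\mapsto\zeta\cdot y$, where $\zeta$ is a centered Gaussian vector with covariance $\mathsf q$. This gives
$$\mathbb EZ_\pm(t)\le t\sqrt{\operatorname{tr}\mathsf q/D}\to t,\qquad\operatorname{var}Z_\pm(t)\le t^2\|\mathsf q\|_{\mathrm{op}}/D\to0.$$
Thus $(Z_\pm(t)-t)_+\to0$ in probability. Since $Z_\pm$ is nondecreasing, a finite grid makes this convergence uniform over $t\in[0,2K]$.

The right-hand side of (6.1), with $\Gamma(y)$ in place of $G(x+y)$, therefore tends to $0$ in probability. Moreover, $\sup_{|y|\le\rho}|\Gamma(y)|$ is bounded in probability. By (6.3), we may then replace $\Gamma(y)$ by $G(x+y)$. $\square$

From now on, fix $\varepsilon\in(0,1)$ and set, for $k\in\mathcal K_n$,
$$w_k=\mathfrak c(p)\,v_k\,\mathrm e^{-4\varepsilon/d},\qquad h_k=\sqrt{dw_k}.$$
By Lemma 5.1(ii), $kh_k^d\to0$. Let $\tau_1\ge\tau_2\ge\cdots$ be the positive eigenvalues of the covariance operator of $G(\cdot/h_k)$ in $\mathbb L^2(p^{\otimes k})$. They sum to $1$.

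**Lemma 6.2.** *There exists $\alpha>1$, depending only on $\varepsilon$, $d$ and $\gamma$, such that for $n$ large enough and all $k\in\mathcal K_n$,*
$$\Big(\sum_j\tau_j^\alpha\Big)^{1/(\alpha-1)}\le\frac{\mathrm e^{-\varepsilon k}}{nP_kv_k}.$$

*Proof.* Write $h=h_k$ and $b=(2\pi h^2)^{d/2}$. Let $A$ be the operator on $\mathbb L^2(p)$ with kernel $\mathrm e^{-|x-y|^2/(2h^2)}$, and let $(a_j)$ be its eigenvalues. They are the squared singular values of the operator $f(x)g(-\mathrm i\nabla)$ on $\mathbb L^2(\mathbb R^d)$, where $f=\sqrt p\,\mathbf 1_{\mathbb X}$ and $g(z)^2=b\,\mathrm e^{-h^2|z|^2/2}$. In particular, $\max_ja_j\le\bar pb$.

The Kato–Seiler–Simon Inequality [18, Thm. 4.1] bounds the Schatten norm of order $t\in[2,\infty)$ of $f(x)g(-\mathrm i\nabla)$ by $(2\pi)^{-d/t}\|f\|_t\|g\|_t$. With $t=2\alpha$, it gives
$$\sum_ja_j^\alpha\le b^{\alpha-1}\alpha^{-d/2}\int_{\mathbb X}p^\alpha.$$

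The operator on $\mathbb L^2(p^{\otimes k})$ with kernel $\Lambda(x/h,y/h)$ is $k!\,A^{\otimes k}$ composed with the projection onto symmetric functions. Its nonzero eigenvalues are the numbers $k!\,a_{j_1}\cdots a_{j_k}$, $j_1\le\dots\le j_k$. The covariance operator of $G(\cdot/h)$ is obtained from it by multiplying on both sides by $\Lambda(x/h,x/h)^{-1/2}\le1$, which cannot increase any eigenvalue. By Lemma 5.2,
$$\sum_j\tau_j^\alpha\le(k!)^\alpha\,\mathfrak h_k\big((a_j^\alpha)_j\big)\le(k!\,b^k)^{\alpha-1}\Big(\alpha^{-d/2}\int_{\mathbb X}p^\alpha+\bar p^{\,\alpha}kb\Big)^k.$$

As $\alpha\downarrow1$, the quantity $(\alpha^{-d/2}\int p^\alpha)^{1/(\alpha-1)}$ tends to $\mathrm e^{-d/2-H}$. The convergence is uniform over $\mathcal D$, because $|\ln p|\le\ln\bar p$. Fix $\alpha$ for which this quantity is at most $\mathrm e^{-d/2-H+\varepsilon/2}$. Since $kb\to0$, we have for $n$ large enough
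$$\Big(\sum_j\tau_j^\alpha\Big)^{1/(\alpha-1)}\le k!\,\big(b\,\mathrm e^{-d/2-H+\varepsilon}\big)^k=k!\Big(\frac{w_k}{\mathfrak c(p)}\Big)^{dk/2}\mathrm e^{\varepsilon k}=k!\,v_k^{dk/2}\mathrm e^{-\varepsilon k}.$$
We conclude with (5.1). $\square$

### 6.2. Proof of Theorem 3.2

*The prior.* Choose $K$ such that $\mathbb E(g-[g]_K)^2\le\varepsilon^2$ for a standard normal variable $g$. Construct the fields $G$ and $F$ independently for each $k\in\mathcal K_n$, and denote by $G_k$ and $F_k$ the restrictions to $\mathbb X^k$ of $G(\cdot/h_k)$ and $F(\cdot/h_k)$. Set
$$r=\sqrt{w_k}\,F_k\ \text{ on patterns with }k\in\mathcal K_n\text{ points},\qquad r=0\ \text{ elsewhere}.$$
The Lipschitz constant of $r$ on $\mathbb X^k$ is at most $\sqrt{w_k}\sqrt{dk}/h_k=\sqrt k$, so (2.3) holds. For $n$ large enough we have $|r|\le1/2$, so (2.2) holds as well. We take the noise independent of $X$ with law $\mathcal N(0,M/2)$, which satisfies (2.4). Thus $R_n^*(\lambda,p)$ is at least the Bayes risk of this prior.

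Fix $k\in\mathcal K_n$, and let $\|\cdot\|$ be the norm of $\mathbb L^2(p^{\otimes k})$. We have
$$\int_{\mathbb X^k}\Xi(x/h_k)\,p^{\otimes k}(x)\,\mathrm dx\le k^2\bar p\,(4\pi h_k^2)^{d/2}=o(k).$$
The Markov Inequality, Lemma 6.1 and the bound $|F_k-[G_k]_K|\le2K$ give $\mathbb E\|F_k-[G_k]_K\|^2\to0$. Hence
$$\big(\mathbb E\|F_k-G_k\|^2\big)^{1/2}\le\varepsilon+o(1).\tag{6.4}$$

*The information in the sample.* Let $\mathcal O$ denote the sample, and let $I_k$ be the mutual information between $G_k$ and $\mathcal O$. The other fields are independent of $G_k$, so conditioning on them can only increase $I_k$. Hence $I_k$ is at most the mean Kullback–Leibler divergence between the law of $\mathcal O$ under $r$ and its law under $r\mathbf 1_{\{N\ne k\}}$. This gives
$$I_k\le nP_kK^2w_k/M.\tag{6.5}$$

Write the Karhunen–Loève expansion $G_k=\sum_j\sqrt{\tau_j}\,g_j\phi_j$, where the $\phi_j$ are orthonormal and the $g_j$ are independent standard normal variables. Let $b_j=\mathbb E\big[\mathbb E(g_j\mid\mathcal O)^2\big]\in[0,1]$. A law on $\mathbb R^l$ with mean $z$ has Kullback–Leibler divergence at least $|z|^2/2$ from the standard Gaussian law. Applying this to the posterior law of $(g_1,\dots,g_l)$ for every $l$, we get $\sum_jb_j\le2I_k$. By the Hölder Inequality, Lemma 6.2 and (6.5),
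$$\sum_j\tau_jb_j\le\Big(\sum_j\tau_j^\alpha\Big)^{1/\alpha}(2I_k)^{(\alpha-1)/\alpha}\le\big(CK^2\mathrm e^{-\varepsilon k}\big)^{(\alpha-1)/\alpha}\to0.$$

*Conclusion.* For any estimator $\tilde r$, restricted to $\mathbb X^k$,
$$\mathbb E\big\|w_k^{-1/2}\tilde r-G_k\big\|^2\ge\sum_j\tau_j(1-b_j)=1-o(1).$$
By (6.4) and the triangle inequality, $\mathbb E\|\tilde r-r\|^2\ge w_k(1-\varepsilon-o(1))^2$. Multiply by $P_k$, sum over $\mathcal K_n$ and use Lemma 5.1(iii). We obtain
$$R_n^*(\lambda,p)\ge(1-\varepsilon-o(1))^2\,\mathrm e^{-4\varepsilon/d}\,\mathfrak c(p)V_n.$$
Letting $\varepsilon\to0$ proves the theorem. $\square$

### 6.3. Proof of Corollary 3.3

For fixed $\lambda$, the ratio $v_k/n^{-2/(2+dk)}$ does not depend on $n$, and it tends to $\lambda^{-2/d}$ as $k\to\infty$. Each fixed $k$ contributes a negative power of $n$, which is negligible by Lemma 5.1(i). Thus $V_n\sim\lambda^{-2/d}\,\mathbb En^{-2/(2+dN)}$. Since $\int p\ln\varphi=\ln\lambda-H$, the first claim follows.

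For $k\ge L^{1/4}$, we have
$$-\ln(P_kv_k)=(1+o(1))\Big(k\ln k+\frac{2L}{dk}\Big).$$
The minimum of the last factor is $(2+o(1))\sqrt{L\ln L/d}$, reached at $k\sim2\sqrt{L/(d\ln L)}$. The second claim follows from Lemma 5.1(iii), because $\mathcal K_n$ has at most $L$ elements. $\square$

## 7. PROOF OF THEOREM 4.1

In this section, $\lambda\ge1$ is arbitrary, $\mu=\lambda p\,\mathrm dx$, and $\|\cdot\|$ is the norm of $\mathbb L^2(\mathbb P_X)$. We write $\mathfrak D_xf(s)=f(s+\delta_x)-f(s)$.

### 7.1. Technical results

We recall some facts on the Poisson space (see Last and Penrose [10]). The multiple integrals of tensor products of bounded functions are
$$I_l(f_1\otimes\dots\otimes f_l)=\sum_{J\subset\{1,\dots,l\}}(-1)^{l-|J|}\,U[(f_i)_{i\in J}]\prod_{i\notin J}\int f_i\,\mathrm d\mu.\tag{7.1}$$
Let $(u_j)$ be an orthonormal basis of $\mathbb L^2(\mu)$, and let $\alpha$ range over the finitely supported sequences of nonnegative integers. The variables $\Psi_\alpha=I_{|\alpha|}\big(\bigotimes_ju_j^{\otimes\alpha_j}\big)/\sqrt{\alpha!}$ form an orthonormal basis of $\mathbb L^2(\mathbb P_X)$. If $f=\sum_\alpha f_\alpha\Psi_\alpha$ and $\mathfrak Df$ is square integrable, then
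$$\sum_\alpha\alpha_jf_\alpha^2=\mathbb E\Big(\int\mathfrak D_xf(X)\,u_j(x)\,\mu(\mathrm dx)\Big)^2.\tag{7.2}$$
Summing over $j$ gives the Poincaré Inequality $\operatorname{var}f(X)\le\mathbb E\int(\mathfrak D_xf(X))^2\mu(\mathrm dx)$.

**Lemma 7.1.** *Let $r$ satisfy (2.2) and (2.3), and let $\Omega\ge1$. Then*

(i) $\mathbb E\big(r(X)-\mathbb Er(X)\big)^4\le11\lambda^2$;

(ii) *the squared distance from $r$ to the span of (4.1) is at most $(1+\bar p)\lambda/\Omega$;*

(iii) $\ln\nu(\Omega)\le C\,\Omega^{d/(d+2)}$.

*Proof.* (i) Let $f=r-\mathbb Er(X)$. The Poincaré Inequality gives $\|f\|^2\le\lambda$, and then
$$\operatorname{var}f(X)^2\le\lambda\,\mathbb E\big(2|f(X)|+1\big)^2\le10\lambda^2.$$

(ii) Take for $(u_j)$ the basis of Lemma 5.3 with $Q=\mathbb X$ and $q=\lambda p$. By (2.3), the squared gradients of $r$ in its $k+1$ variables sum to at most $k+1$. By symmetry, each of them has mean at most $1$ under $p^{\otimes(k+1)}$. Hence $\mathbb E\int|\nabla_x\mathfrak D_xr(X)|^2\mu(\mathrm dx)\le\lambda$. By (7.2), (2.2) and Lemma 5.3,
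$$\sum_\alpha r_\alpha^2\sum_j\alpha_j(1+\omega_j)\le(1+\bar p)\lambda.$$
By (7.1) and triangularity, $\Psi_\alpha$ lies in the span of (4.1) whenever $\sum_j\alpha_j(1+\omega_j)\le\Omega$. This proves (ii).

(iii) For $\beta\in(0,1]$, relation (3.1) gives
$$\ln\nu(\Omega)\le\beta\Omega-\sum_j\ln\big(1-\mathrm e^{-\beta(1+\omega_j)}\big)=\beta\Omega+\sum_{l\ge1}\frac{\mathrm e^{-\beta l}}l\sum_j\mathrm e^{-\beta l\omega_j}\le\beta\Omega+C\beta^{-d/2}.$$
Take $\beta=\Omega^{-2/(d+2)}$. $\square$

For the lower bound, fix $a>0$ and assume that $\lambda\ge aL$. Partition $\mathbb X$ into $J=m^d$ cubes of side $1/m$, where $m=\lfloor(aL/\bar p)^{1/d}\rfloor$. Each cube satisfies $\mu(Q)\ge\lambda/(\bar pJ)\ge1$. Define
$$\psi_Q(x)=\operatorname{dist}(x,\mathbb R^d\setminus Q),\qquad S(s)=\Big(\int\psi_Q\,\mathrm ds\Big)_Q\in\mathbb R^J,\qquad b=\frac{\sqrt{\lambda/J}}{4d\,\bar p^{3/2}m}.$$
We denote by $|\cdot|_1$ the $\ell^1$ norm of $\mathbb R^J$.

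**Lemma 7.2.** *There exists $\varepsilon>0$, depending only on $a$, $d$ and $\gamma$, with the following property. With probability tending to $1$, uniformly in $\lambda\ge aL$ and $p\in\mathcal D$, the point $S(X)$ is at $\ell^1$ distance more than $2\varepsilon bJ$ from each of $0,S(X_1),\dots,S(X_n)$.*

*Proof.* For a point drawn from $p$ conditioned on $Q$, the variable $\psi_Q$ has a density bounded by $2d\bar pm$. If $l$ independent variables have densities bounded by $A$, their sum has a density bounded by $A\sqrt{2/l}$. This follows from results of Rogozin and Ball; see [17, Thm. 1.2]. Moreover,
$$\mathbb E\big[X(Q)^{-1/2}\mathbf 1_{X(Q)\ge1}\big]\le\Big(\mathbb E\frac2{1+X(Q)}\Big)^{1/2}\le\sqrt{2/\mu(Q)}.$$
The law of $S_Q(X)$ thus consists of an atom at $0$ of mass at most $\mathrm e^{-1}$, and a density bounded by $1/b$. In particular, $\mathbb P(S_Q(X)\ge b/10)\ge1/2$.

Call $z\in\mathbb R^J$ good if at least $J/4$ of its coordinates are $b/10$ or larger. The coordinates of $S(X)$ are independent, so $S(X)$ is good with probability tending to $1$.

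Let $z$ be good and $\varepsilon<1/80$. Then $|z|_1\ge bJ/40>2\varepsilon bJ$. Whenever $z_Q\ge b/10$,
$$\mathbb E\exp\big(-|S_Q(X_1)-z_Q|/(\varepsilon b)\big)\le\mathrm e^{-1/(10\varepsilon)}+2\varepsilon\le12\varepsilon.$$
By independence and the Markov Inequality,
$$\mathbb P\big(|S(X_1)-z|_1\le2\varepsilon bJ\big)\le\mathrm e^{2J}(12\varepsilon)^{J/4}.$$
Since $J\sim aL/\bar p$, this is at most $n^{-2}$ if $\varepsilon$ is small enough. A union bound completes the proof. $\square$

### 7.2. Proof of Theorem 4.1

*Upper bound.* Condition on the first two observations, and let $r'$ be the regression function of $[Y-Y_1]_T$ on $X$. Since $|z-[z]_T|\le z^2/T$,
$$|r'-(r-Y_1)|\le\frac{(r-Y_1)^2+M}T.$$
The variable $T$ is independent of $Y_1$. It satisfies $\mathbb ET^{-2}\le n^{-1/4}/\lambda$ and $\mathbb ET^2\le2\lambda n^{1/4}$. By Lemma 7.1(i) and (2.4),
$$\mathbb E\|r'-(r-Y_1)\|^2\le C\lambda n^{-1/4}.$$
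The span of (4.1) contains the constants. Applying (3.2) conditionally, then Lemma 7.1(ii) and the triangle inequality, we obtain
$$R_n(\check r,r)\le C\Big(\frac\lambda{\Omega_n}+\lambda n^{-1/4}+\frac{\sqrt n\;\mathbb ET^2}{n-1}\Big).$$
By Lemma 7.1(iii), $\Omega_n\ge cL^{1+2/d}$ for $n$ large enough. This proves (i).

*Lower bound.* Take $\varepsilon$ from Lemma 7.2 and set $t=\varepsilon b$. We use a random partition of $(\mathbb R^J,|\cdot|_1)$ of the type introduced by Calinescu, Karloff and Rabani [8]. Independently of all covariates, draw a unit Poisson process of centers and arrival times on $\mathbb R^J\times(0,\infty)$. Assign each point to the earliest center within distance $Jt$. The resulting cells have diameter at most $2Jt$.

Fix $z\in\mathbb R^J$. If the earliest center within distance $(J+1)t$ of $z$ lies within distance $(J-1)t$, then the ball of radius $t$ around $z$ is contained in one cell. For $J\ge2$, this event has probability
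$$\Big(\frac{J-1}{J+1}\Big)^J\ge\frac19.$$

Give the cells independent uniform signs $\eta_A$, except that $\eta_A=0$ for the cell containing $0$. For $z$ in the cell $A$, set
$$\Phi(z)=\eta_A\min\big(t,\operatorname{dist}_1(z,\mathbb R^J\setminus A)\big).$$
The function $\Phi$ is 1-Lipschitz for $|\cdot|_1$. Indeed, for two points in different cells, the distances to the complements of their cells add up to at most the distance between the points. For the same reason, $\sum_Q|\psi_Q(x)-\psi_Q(y)|\le|x-y|$. Since also $\sum_Q\psi_Q\le1/2$ and $\Phi(0)=0$, the function $r=\Phi\circ S$ satisfies (2.2) and (2.3). We take $Y=r(X)$.

By Lemma 7.2, for $n$ large enough, the following event has probability at least $1/10$: the cell of $S(X)$ contains the ball of radius $t$ around $S(X)$, and it contains none of $0,S(X_1),\dots,S(X_n)$. On this event, given the partition, the sample and $X$, the value $r(X)$ is uniform on $\{-t,t\}$. Every estimator therefore has Bayes risk at least
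$$\frac{t^2}{10}=\frac{\varepsilon^2\lambda}{160\,d^2\bar p^3m^{d+2}}\ge c_a\lambda L^{-1-2/d}.$$
This proves (ii). $\square$

### 7.3. Proof of Corollary 4.2

Suppose that the first claim fails. Then there is a sequence of triples $(n,\lambda,p)$, with $n\to\infty$, along which the ratio of the two sides tends to $0$ or $\infty$. We may assume that $\lambda/L$ converges in $[0,\infty]$. If the limit is $0$, this contradicts Theorems 3.1 and 3.2.

Otherwise, Theorem 4.1 gives $R_n^*(\lambda,p)\asymp\lambda L^{-1-2/d}$ along the sequence. To reach a contradiction, it remains to check that $V_n(\lambda)\asymp L^{-2/d}$ when $aL\le\lambda\le L$, with constants depending on $a$. In this range, $v_k\asymp\lambda^{-2/d}$ for all $k\ge\lambda/2$, and $\mathbb P(N\ge\lambda/2)\to1$. The other terms are negligible, because $P_0v_0=1/n$ and $P_kv_k\le P_k^{1/3}\le\mathrm e^{-c\lambda}$ for $1\le k<\lambda/2$.

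The consistency criterion follows directly from the two parts of Theorem 4.1. $\square$

## References

[1] B. Adcock, M. Griebel and G. Maier, The sample complexity of learning Lipschitz operators with respect to Gaussian measures. Preprint arXiv:2410.23440 (2024).

[2] K. Bertin and N. Klutchnikoff, Adaptive regression with Brownian path covariate. *Ann. Inst. Henri Poincaré Probab. Stat.* **57** (2021). arXiv:1907.11284.

[3] G. Biau, F. Cérou and A. Guyader, Rates of convergence of the functional k-nearest neighbor estimate. *IEEE Trans. Inform. Theory* **56** (2010) 2034–2040.

[4] P. Bizeul and B. Klartag, Entropy and learning of Lipschitz functions under log-concave measures. Preprint arXiv:2509.10355 (2025).

[5] S. Boucheron, G. Lugosi and P. Massart, Concentration inequalities. Oxford University Press (2013).

[6] B. Cadre, N. Klutchnikoff and G. Massiot, Minimax regression estimation for Poisson coprocess. *ESAIM: PS* **21** (2017) 138–158.

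[7] B. Cadre and L. Truquet, Nonparametric regression estimation onto a Poisson point process covariate. *ESAIM: PS* **19** (2015) 251–267.

[8] G. Calinescu, H. Karloff and Y. Rabani, Approximation algorithms for the 0-extension problem. *SIAM J. Comput.* **34** (2005) 358–372.

[9] Yu.I. Ingster and I.A. Suslina, On estimation and detection of a function from tensor product spaces. *Zap. Nauchn. Sem. POMI* **351** (2007) 180–218.

[10] G. Last and M.D. Penrose, Poisson process Fock space representation, chaos expansion and covariance inequalities. *Probab. Theory Relat. Fields* **150** (2011) 663–690.

[11] Y. Liu, Sharp minimax rates for learning Lipschitz operators under product measures. Preprint arXiv:2612.00555 (2026).

[12] A. Mas, Lower bound in regression for functional data by representation of small ball probabilities. *Electron. J. Statist.* **6** (2012) 1745–1778.

[13] E.J. McShane, Extension of range of functions. *Bull. Amer. Math. Soc.* **40** (1934) 837–842.

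[14] A. Meister, Optimal classification and nonparametric regression for functional data. *Bernoulli* **22** (2016) 1729–1744.

[15] J. Mourtada, T. Vaškevičius and N. Zhivotovskiy, Distribution-free robust linear regression. *Math. Stat. Learn.* **4** (2021) 253–292. Numbering as in arXiv:2102.12919.

[16] M.S. Pinsker, Optimal filtering of square-integrable signals in Gaussian noise. *Probl. Inf. Transm.* **16** (1980) 120–133.

[17] M. Rudelson and R. Vershynin, Small ball probabilities for linear images of high-dimensional distributions. *Int. Math. Res. Not.* (2015) 9594–9617.

[18] B. Simon, Trace ideals and their applications, 2nd edition. American Mathematical Society (2005).

[19] B. Tahmasebi and S. Jegelka, The exact sample complexity gain from invariances for kernel regression. *Adv. Neural Inf. Process. Syst.* **36** (2023).
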